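# Polarize, Then Forget: What a Variational Autoencoder Learns from Labeled Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier detector built on a variational autoencoder (VAE) can use labeled outliers by subtracting their loss from its objective. IMBoost calls this *polarization*. We ask which distribution a polarized VAE learns. Let $P$ be the data to be fitted, $Q$ the labeled outliers, and $\lambda\in(0,1)$ their weight. For a Gaussian decoder of unlimited capacity and $n$ data points, we show that a martingale transport problem determines the optimal loss up to $\log n$ nats, in every dimension and at every noise level. This problem selects a distribution $\nu$ of least variance such that $\lambda Q+(1-\lambda)\nu$ dominates $P$ in convex order.

For data in general position in $\mathbb R^d$ with at most $d$ labeled outliers, $\nu$ is explicit: each outlier clears a ball, and the data inside are swept to the boundary of the union. Although the objective is nonconvex, every stationary generator converges to $\nu$ as the noise vanishes. With $d+1$ labeled outliers this fails. We deduce a sharp lower bound on the fraction of data that the model forgets. We also show that one label can reveal an entire dense outlier cluster, while one extreme label can reverse the ranking.

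## Introduction

**Polarization.** Deep generative models tend to fit inliers before outliers (Kim et al. 2024). IMBoost (Kang, Park, and Kim 2026) reinforces this inlier-memorization effect with queried labels. After a warm-up, it lowers the loss on retained samples and labeled inliers, and raises the loss on labeled outliers. Under conditions on the gradients, its authors show that an update moves both risks in the intended directions.

This leaves open where the updates lead. The objective is a likelihood for the signed measure $P-\lambda Q$, but a VAE generates a probability distribution. If $P\ge\lambda Q$, the obvious candidate is $(P-\lambda Q)/(1-\lambda)$. In outlier detection the supports are typically disjoint, so there is no mass at the outliers to subtract. *What does the VAE learn instead?*

**Overview of Our Results.** The answer is a subtraction in convex order. One spreads $P$ by a mean-preserving random displacement, as little as possible, until it contains $\lambda Q$, and then removes $\lambda Q$. We prove three groups of results.

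1. The cost of this displacement gives the optimal loss, with an error independent of the dimension and the noise level.
2. With at most $d$ labeled outliers, the remainder is determined by one radius per label, and all stationary generators converge to it. The number $d$ cannot be increased.
3. The solution determines how much data is forgotten, and yields both a detection guarantee and a failure mode.

We first review related work and describe the objective. We then state the results, discuss their implications, and work out an example. The proofs are in the supplementary material.

## Related Works

Daniel, Kurutach, and Tamar (2019) introduced the combination of a likelihood lower bound on inliers with an upper bound on outliers. They noted that the second term can harm the fit to normal data, and applied it only to the encoder. Proposition 4 quantifies this harm.

Recent theory concerns training dynamics. Kim and Kim (2026) establish inlier memorization for an unsupervised autoencoder, leaving VAEs and labels to future work. Wang et al. (2026) give a sufficient condition, within a first-order approximation, for labeled anomalies to correct a one-class detector. These works do not identify the solutions of a polarized likelihood.

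We treat a VAE as a nonparametric mixture, following Mattei and Frellsen (2018). Without negative weights, the log-likelihood is concave in the mixing distribution, so stationarity implies optimality (Lindsay 1983). It is also linked to entropic transport (Rigollet and Weed 2018). Negative weights destroy this concavity.

The closest mathematical precedent is Bołbotowski and Bouchitté (2024). They show that linear optimization under a two-sided Hessian bound is dual to finding a common convex-order majorant of least variance. Proposition 1(i) is an analogue with a one-sided bound and a sign constraint, in the spirit of weak transport duality (Gozlan et al. 2017).

Convex order also appears for signed Wasserstein barycenters with one positive weight (Gallouët, Natale, and Todeschi 2026). That problem has a different solution. For $Q=\delta_y$, it dilates $P$ about $y$, whereas ours projects part of $P$ onto a sphere.

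## Proposed Framework

### Preliminaries

**Mathematical Notations.** We write $P\preceq P'$ if $\int\psi\,dP\le\int\psi\,dP'$ for every convex $\psi:\mathbb R^d\to\mathbb R$. The image of a measure $\mu$ under a map $z$ is $z_\#\mu$.

**Generative Model.** The latent variable $\zeta$ is standard normal, and the decoder is $N(f(\zeta),\varepsilon I_d)$ with a fixed variance $\varepsilon>0$. Unlimited capacity means that $f$ may be any measurable map and the encoder any positive conditional density. The *generator* $G$ is the law of $f(\zeta)$, and can be any probability measure. Its *score* is

$$u_G(x)=-\varepsilon\log\int e^{-|x-z|^2/(2\varepsilon)}\,G(dz).$$

Up to scale and an additive constant, this is the negative log-likelihood. The *reconstruction* of $x$ is the posterior mean $\hat x=\mathbb E[f(\zeta)\mid x]$.

### Loss Function Description

IMBoost minimizes $\hat R_t+\lambda_1\hat R_t^i-\lambda_2\hat R_t^o$. These terms average over samples retained by trimming, labeled inliers, and labeled outliers. The first two use the IWAE loss $l_i$, and the last uses the CUBO loss $l_o$.

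The trimming indicator contributes no gradient, and we fix an arbitrary retained set. Division by $1+\lambda_1$ gives

$$\mathcal L=\int l_i\,dP-\lambda\int l_o\,dQ,\qquad P=\frac{P_{\rm retained}+\lambda_1P_{\rm labeled}}{1+\lambda_1},\qquad \lambda=\frac{\lambda_2}{1+\lambda_1}.$$

The published weights give $\lambda=1/3$. Define

$$J(u)=\int u\,dP-\lambda\int u\,dQ.$$

Appendix A shows that

$$\min_{\rm encoder}\mathcal L=\frac{J(u_G)}{\varepsilon}+\frac{(1-\lambda)d}{2}\log(2\pi\varepsilon).\tag{1}$$

### Subtraction in Convex Order

A *plan* is a square-integrable triple $(X,W,B)$ such that

$$X\sim P,\qquad \mathbb E[W\mid X]=X,\qquad B\sim{\rm Bernoulli}(\lambda),\qquad (W\mid B=1)\sim Q.$$

Its *remainder* $\nu$ is the law of $W$ given $B=0$. We write $a(x)=\Pr(B=1\mid X=x)$ and set

$$\mathsf T=\inf_{\rm plans}\tfrac12\mathbb E|W-X|^2.$$

For measures with finite first moments, $P\preceq P'$ holds exactly when some pair $(X,W)$ with these marginals satisfies $\mathbb E[W\mid X]=X$ (Strassen 1965). Also, $\mathbb E|W-X|^2=\mathbb E|W|^2-\mathbb E|X|^2$. The optimal remainders are therefore the distributions of least variance satisfying

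$$P\preceq\lambda Q+(1-\lambda)\nu.$$

Finally, let

$$\mathcal U=\{u:\mathbb R^d\to[0,\infty):\ |x|^2/2-u(x)\text{ is convex}\}.$$

An *optimal score* $u_*$ is a minimizer of $J$ over this convex set.

## Theoretical Analysis

The first assumption holds throughout. The second is used only where stated.

**Assumption 1 (Bounded Data and Weight).** The probability measures $P$ and $Q$ are supported in $\{|x|\le\rho\}$, and $0<\lambda<1$.

**Assumption 2 (Few Labeled Outliers).** We have $Q=\sum_{j=1}^m q_j\delta_{y_j}$ with all $q_j>0$. The $y_j$ are affinely independent, and their affine hull $H$ satisfies $P(H)=0$.

Assumption 2 forces $m\le d$. Conversely, it holds almost surely for a sample from a density whenever $m\le d$ and the labeled outliers are not retained.

**Proposition 1 (Transport Property).**

(i) *Optimal scores and plans exist, and $\min_{\mathcal U}J=-\mathsf T$.*

(ii) *For every $\varepsilon>0$, $\min_GJ(u_G)$ is attained, and it tends to $-\mathsf T$ as $\varepsilon\to0$. If $P$ has $n$ atoms, then*

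$$-\mathsf T\le\min_GJ(u_G)\le-\mathsf T+\varepsilon\log n.$$

(iii) *In an optimal plan, $W=z(X)$ on $\{B=0\}$, where $z(x)=x-\nabla u_*(x)$. If $P$ has $n$ atoms, every VAE with $\mathcal L\le\min\mathcal L+s$ satisfies*

$$\int(1-a(x))\max\Big\{|\hat x-z(x)|^2,\ \big(\sqrt{2u_G(x)}-\sqrt{2u_*(x)}\big)^2\Big\}\,dP\le2\varepsilon(s+\log n).$$

Part (iii) applies to any architecture that comes within $s$ nats of the unrestricted minimum. With few labels, the solution has a simple shape.

**Proposition 2 (Crater Property).** *Under Assumption 2, the optimal plan is unique. For $s\in[0,\infty)^m$, let $\Omega_s=\bigcup_j\{x:|x-y_j|^2<s_j\}$. The function*

$$F(s)=\frac12\int{\rm dist}(x,\Omega_s^c)^2\,dP-\frac\lambda2\sum_jq_js_j$$

*is convex and has a unique minimizer $(r_1^2,\dots,r_m^2)$. Let $\Omega$ be the corresponding union of balls.*

*For $P$-almost every $x$, the point $z(x)$ is the unique nearest point of $\Omega^c$. Every optimal score and the optimal remainder satisfy*

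$$u_*(x)=\tfrac12|x-z(x)|^2,\qquad u_*(y_j)=\tfrac12r_j^2,\qquad \nu=\frac{z_\#((1-a)P)}{1-\lambda}.$$

*Here $a=\sum_ja_j$ is determined by $x=(1-a(x))z(x)+\sum_ja_j(x)y_j$, and $\int a_j\,dP=\lambda q_j$.*

We next consider generators that are only known to be stationary. Put

$$k_G(x,z)=e^{(u_G(x)-|x-z|^2/2)/\varepsilon},\qquad D_G(z)=\int k_G(x,z)\,d(P-\lambda Q)(x).$$

Along $(1-t)G+t\delta_z$, the derivative of (1) at $t=0$ is $1-\lambda-D_G(z)$. We call $G$ *$\eta$-stationary* if $D_G\le1-\lambda+\eta$ everywhere. This is the usual first-order criterion for mixtures, and global minimizers satisfy it with $\eta=0$.

**Proposition 3 (Landscape Property).** *Let $\varepsilon\to0$ along a sequence.*

(i) *Suppose Assumption 2 holds and $G_\varepsilon$ is $\eta_\varepsilon$-stationary, with $\eta_\varepsilon\to0$. Then $G_\varepsilon\to\nu$ weakly. The scores are precompact under locally uniform convergence, and all their limit points are optimal.*

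(ii) *For every $d$ and $\lambda$, there is a nonempty open set of configurations of $d+1$ inliers and $d+1$ labeled outliers with the following property. One generator $G$ is $0$-stationary for every $\varepsilon$, while $J(u_G)+\mathsf T$ is a positive constant.*

(iii) *If $Q$ has a density, the optimal remainder is unique and equals $z_\#(P-\lambda Q)/(1-\lambda)$, where $z={\rm id}-\nabla u_*$. Global minimizers $G_\varepsilon$ converge weakly to it.*

The next results describe memorization and detection. Statements about optimal scores apply to all small-noise limits of global minimizers and, under Assumption 2, of stationary generators.

We call $x$ *forgotten* if $u_*(x)>0$. Its loss then exceeds the smallest possible value by order $1/\varepsilon$. For comparison, the uniform generator on $n$ training points keeps every such excess at most $\log n$.

**Proposition 4 (Forgetting Property).** *Suppose that $\Delta={\rm dist}({\rm supp}\,P,{\rm conv}\,{\rm supp}\,Q)>0$. Let $R$ be the largest distance between a point of ${\rm supp}\,P$ and a point of ${\rm supp}\,Q$. Every optimal score satisfies*

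$$P(u_*>0)\ge\min\Big\{1,\frac{\lambda R}{R-\Delta}\Big\},\qquad \int u_*\,dP\ge\frac12\Big(\frac{\lambda\Delta}{1-\lambda}\Big)^2.$$

*The first bound is read as $1$ when $R=\Delta$. Both bounds are sharp.*

**Proposition 5 (Detection Property).**

(i) *Let $\mathcal C$ be a compact convex set of diameter $\omega$ containing ${\rm supp}\,Q$. Suppose that $P(\mathcal C)<\lambda$ and that the rest of $P$ lies at distance at least $\Gamma>\omega$ from $\mathcal C$. Then, for $P$-almost every $x\notin\mathcal C$ and every $y\in\mathcal C$,*

$$\sqrt{2u_*(y)}\ge\sqrt{2u_*(x)}+\Gamma-\omega.$$

(ii) *Fix compactly supported $P,Q_0$, a unit vector $\xi$, and $\pi\in(0,1)$. Let $u_t$ be the score of a globally minimizing generator for $Q=(1-\pi)Q_0+\pi\delta_{t\xi}$. Then, uniformly in $t>0$ and $\varepsilon>0$,*

$$u_t(y)-u_t(x)=\frac{\lambda\pi t}{1-\lambda}\,\xi\cdot(y-x)+O(1)\quad\text{in }L^1(P\otimes Q_0).$$

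**Theoretical Implications.** The first implication concerns *the cost of polarization to the fitted data*. At $\lambda=1/3$ and $\Delta>0$, more than one third of the mass of $P$ is forgotten. All of it is forgotten if $\Delta\ge2R/3$, which can occur when distances concentrate in high dimension. This does not contradict the one-step result of Kang, Park, and Kim (2026), which assumes bounded losses and decaying weights. Their implementation uses constant weights, as we do.

The second concerns *why polarization can still help*. Dense outlier clusters motivated IMBoost because an unsupervised model may memorize them first. By Proposition 5(i), one label raises a separated cluster above all retained inliers, including points of the cluster never seen in training. Its unlabeled members may carry any weight below $\lambda$ in $P$, and no early stopping is needed.

The third concerns *extreme labels*. Proposition 5(ii) makes the detector linear to leading order, whatever its capacity. If $\xi\cdot y<\xi\cdot x$ for almost every pair, the AUC of $Q_0$ against $P$ tends to zero as $t\to\infty$. This is a possible explanation for the poor performance of the confidence-poles query rule in IMBoost, though we have not tested it.

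## A Worked Example

With one labeled outlier $y$, Proposition 2 reduces to the equation

$$\int\Big(1-\frac{|x-y|}{r}\Big)_+\,dP(x)=\lambda.\tag{2}$$

Let $P$ be uniform on $[1,2]$ and let $y=0$. For $\lambda=1/12$, we obtain $r=3/2$ and

$$\nu=\tfrac5{11}\delta_{3/2}+\tfrac6{11}\,{\rm Unif}[3/2,2].$$

Half of the inliers are forgotten. For $\lambda=1/3$, we obtain $r=9/4$ and $\nu=\delta_{9/4}$. Every stationary generator then collapses, as the noise vanishes, to one point outside the range of the data.

## Concluding Remarks

We identified the target of polarization as a subtraction in convex order and found the exact number of labels up to which stationarity suffices to reach it in the small-noise limit.

The analysis uses exact expectations in the losses. Stationarity refers to the generator distribution rather than network weights, and Proposition 3 gives no rate. Appendix A extends the $\log n$ approximation to learned variances, but the geometric results assume a fixed isotropic variance. It remains open how closely an early-stopped network approaches these solutions.

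# Supplementary Material

## A. Detailed Description of the Loss Function

### A-I. Elimination of the Encoder

Let $V_1,\dots,V_K$ be independent copies of $p(x,\zeta)/q(\zeta\mid x)$ under the encoder $q$. The IWAE loss (Burda, Grosse, and Salakhutdinov 2016) and the CUBO loss (Dieng et al. 2017) are

$$l_i(x)=-\mathbb E\log\frac1K\sum_kV_k,\qquad l_o(x)=-\tfrac12\log\mathbb EV_1^2.$$

Since $\mathbb EV_1=p(x)$, Jensen's inequality gives $l_i\ge-\log p\ge l_o$. Both inequalities are equalities when $q$ is the posterior. This proves (1).

### A-II. Other Decoders

Consider a decoder family $\exp(\theta\cdot\tau(x)-A(\theta))$, where $A$ is continuous and convex on a compact convex set $\Theta$. This includes diagonal Gaussians with means in $[0,1]$ and learned variances in a compact positive interval.

**Proposition 6 (Convexity Property).** *Let $P=\sum_{i=1}^np_i\delta_{x_i}$ and let $Q$ have finite support. For this decoder family, $M\le\inf\mathcal L\le M+\log n$, where $M$ is the value of the convex program*

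$$\inf_{\theta_i\in\Theta,\ b_i\ge A(\theta_i)}\ \sum_ip_i\big(b_i-\theta_i\cdot\tau(x_i)\big)+\lambda\int\max_i\big(\theta_i\cdot\tau(y)-b_i\big)\,dQ.$$

*Proof.* For a mixing law $G$, the function $\Phi(v)=\log\int e^{\theta\cdot v-A(\theta)}dG$ is convex. With the optimal encoder, $\mathcal L=-J(\Phi\circ\tau)$.

The tangent of $\Phi$ at $\tau(x_i)$ is $\theta_i\cdot v-b_i$, where $\theta_i$ is the posterior mean and

$$b_i=\mathbb E[A(\theta)\mid x_i]+{\rm KL}\big(G(\cdot\mid x_i)\,\|\,G\big)\ge A(\theta_i).$$

Since $\Phi$ lies above its tangents, $\mathcal L\ge M$.

Conversely, given feasible variables, take $G=n^{-1}\sum_ie^{A(\theta_i)-b_i}\delta_{\theta_i}$. Then $\Phi$ lies between $\max_i(\theta_i\cdot v-b_i)-\log n$ and that maximum. This measure has mass at most one. Normalizing it cannot increase the loss, because $\lambda<1$. ∎

## B. Proof of Theoretical Results

For $u\in\mathcal U$, call $z$ a *center at $x$* if it is a subgradient of $|\cdot|^2/2-u$ at $x$. Equivalently, the paraboloid

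$$w(\cdot)=c+\tfrac12|\cdot-z|^2,\qquad c=u(x)-\tfrac12|x-z|^2,$$

lies above $u$ and touches it at $x$. Centers exist at every point, and $c=w(z)\ge u(z)\ge0$. In particular, if $u(x)=0$, the only center at $x$ is $x$.

**Lemma 1.**

(a) *If $G$ is a nonzero measure of mass at most one, then $u_G\in\mathcal U$, with center $\hat x$ at $x$.*

(b) *For a nonempty closed set $E$, $\frac12{\rm dist}(\cdot,E)^2\in\mathcal U$, and nearest points are centers.*

(c) *For $u\in\mathcal U$, $\sqrt{2u}$ is $1$-Lipschitz. Sublevel sets of $J$ in $\mathcal U$ are compact under locally uniform convergence.*

*Proof.* In (a), $u_G\ge0$, and $|x|^2/2-u_G(x)$ is a rescaled log-Laplace transform with gradient $\hat x$. In (b), the corresponding function is $\sup_{z\in E}(x\cdot z-|z|^2/2)$.

For (c), $\sqrt{2u}$ is an infimum of the $1$-Lipschitz functions $\sqrt{2c+|\cdot-z|^2}$. With $t=\sqrt{2u(0)}$, this gives $2J(u)\ge(t-\rho)_+^2-\lambda(t+\rho)^2$. Hence $t$ is bounded on sublevel sets, and the Arzelà–Ascoli theorem applies. ∎

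For a plan, let $\mathbb E_x$ denote expectation given $X=x$.

**Lemma 2.** *For every plan and every $u\in\mathcal U$,*

$$J(u)+\tfrac12\mathbb E|W-X|^2=\int S\,dP,$$

*where, for almost every $x$ and every touching paraboloid $w$ at $x$,*

$$S(x)=\mathbb E_x[B\,(w-u)(W)]+\mathbb E_x[(1-B)\,w(W)].$$

*Both terms are nonnegative.*

*Proof.* Define $S(x)=u(x)+\frac12\mathbb E_x|W-x|^2-\mathbb E_x[Bu(W)]$, which has the stated integral. Since $\mathbb E_xW=x$, its first two terms sum to $\mathbb E_xw(W)$. ∎

### B-I. Proof of Proposition 1

**(i) Duality.** Lemma 2 gives $J\ge-\mathsf T$, and Lemma 1 gives a minimizer $u_*$.

Replace $\phi_*=|\cdot|^2/2-u_*$ by the supremum of its tangent planes at points of $\{|x|\le\rho\}$. This preserves $u_*$ on that ball and can only increase it elsewhere. We may thus assume that $\phi_*$ is Lipschitz, so $u_*$ grows quadratically. Its minimum is zero, since subtracting a positive constant lowers $J$. Therefore $\mathcal Z=\{u_*=0\}$ is nonempty and compact.

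Let $\psi$ be convex and Lipschitz, and put $g=\psi-\phi_*$. For $0<t<1$,

$$u_*-tg-\min(u_*-tg)\in\mathcal U.$$

As $t\to0$, the minimizers of $u_*-tg$ remain bounded and accumulate in $\mathcal Z$. Thus $\min(u_*-tg)=-t\max_{\mathcal Z}g+o(t)$. Optimality of $u_*$ gives

$$(1-\lambda)\max_{\mathcal Z}g-J(g)\ge0.$$

For a probability measure $\nu$ on $\mathcal Z$, put $\Lambda_\nu(g)=(1-\lambda)\int g\,d\nu-J(g)$. We have shown that

$$\inf_\psi\max_\nu\Lambda_\nu(\psi-\phi_*)\ge0.$$

This expression is affine and continuous in each variable, both domains are convex, and the set of $\nu$ is weakly compact. The minimax theorem (Sion 1958) allows us to exchange the infimum and maximum. Hence one $\nu$ satisfies $\Lambda_\nu(\psi)\ge\Lambda_\nu(\phi_*)$ for every $\psi$.

Taking $\psi=0$ and $\psi=2\phi_*$ gives $\Lambda_\nu(\phi_*)=0$. Since all supports are compact, it follows that $P\preceq\lambda Q+(1-\lambda)\nu$. Strassen's theorem supplies a plan, with cost

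$$\Lambda_\nu(|\cdot|^2/2)=\Lambda_\nu(\phi_*)+\Lambda_\nu(u_*)=-J(u_*).$$

This proves (i).

For *any* optimal score and optimal plan, Lemma 2 now gives $S=0$ almost everywhere. Thus, for almost every $x$ and each center $z$ at $x$, conditionally almost surely,

$$u_*(W)=w(W)\ \text{ on }\{B=1\},\qquad W=z,\ c=0\ \text{ on }\{B=0\}.\tag{3}$$

Where $a(x)<1$, the center is therefore unique. It equals $z(x)=x-\nabla u_*(x)$, and $u_*(x)=|x-z(x)|^2/2$.

If $a(x)=0$, then $z(x)=x$. If $0<a(x)<1$, put $b=\mathbb E_x[W\mid B=1]$. The identity $x=(1-a)z+ab$ and (3) give

$$\sqrt{2u_*(x)}=\frac{a}{1-a}|b-x|,\qquad \sqrt{2u_*(x)}+|b-x|=|b-z|\le\max_{{\rm supp}\,Q}\sqrt{2u_*}.\tag{4}$$

**(ii) Optimal generators.** Take a minimizing sequence of generators. By Lemma 1, their scores are uniformly bounded on the data ball. A subsequence converges vaguely to a measure $G$ of mass at most one.

The Gaussian kernel vanishes at infinity, so $G\ne0$ and the scores converge pointwise to $u_G$. By dominated convergence, $J(u_G)$ is the infimum. If $G$ had mass less than one, normalization would lower $J$. Thus $G$ is a minimizing probability measure.

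The lower bound follows from (i). For the upper bound, take touching paraboloids $w_i=c_i+|\cdot-z_i|^2/2$ of $u_*$ at the atoms $x_i$, and set

$$G'=\frac1n\sum_ie^{-c_i/\varepsilon}\delta_{z_i}.$$

Its mass is at most one, and

$$u_*\le\min_iw_i\le u_{G'}\le\min_iw_i+\varepsilon\log n.$$

Hence $J(u_{G'})\le-\mathsf T+\varepsilon\log n$, and normalization preserves this bound.

For general $P$, use a finite $\gamma$-net of its support. The centers are bounded, so $\min_iw_i\le u_*+O(\gamma)$ on that support. Let $\varepsilon\to0$ and then $\gamma\to0$.

**(iii) Stability.** The first assertion is (3). By (1) and (ii), $J(u_G)+\mathsf T\le\varepsilon(s+\log n)$. Apply Lemma 2 to $u_G$ and an optimal plan. With $c(x)=u_G(x)-|x-\hat x|^2/2$, it yields

$$\int(1-a)\big(2c+|\hat x-z(x)|^2\big)\,dP\le2\varepsilon(s+\log n).$$

In $\mathbb R^{d+1}$, the distances from $(x,0)$ to $(\hat x,\sqrt{2c})$ and $(z(x),0)$ are $\sqrt{2u_G(x)}$ and $\sqrt{2u_*(x)}$. The triangle inequality completes the proof. ∎

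### B-II. Proof of Proposition 2

For almost every $x$, we have $x\notin H$, and hence $a(x)<1$. By (3), the map $z$ is determined by the optimal score alone and also by the optimal plan alone. It is therefore common to all optimal pairs.

Put $a_j(x)=\Pr(B=1,W=y_j\mid X=x)$. Then

$$x=(1-a)z(x)+\sum_ja_jy_j.$$

It follows that $z(x)\notin H$, so these barycentric coordinates are unique. This proves uniqueness of the plan and the formula for $\nu$.

We also have $\int a_j\,dP=\lambda q_j>0$. By (3), $\sqrt{2u_*(y_j)}=|y_j-z(x)|$ almost everywhere on $\{a_j>0\}$. Thus $r_j=\sqrt{2u_*(y_j)}$ does not depend on the choice of $u_*$.

Let $v_s=\frac12{\rm dist}(\cdot,\Omega_s^c)^2$. We claim that, for $x\notin H$,

$$v_s(x)=\min\{u(x):u\in\mathcal U,\ 2u(y_j)\ge s_j\text{ for all }j\}.\tag{5}$$

The function $v_s$ is feasible. For another feasible $u$, take a touching paraboloid at $x$ with parameters $z,c$. Place the origin in $H$, decompose vectors orthogonally along $H$, and put

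$$z'=z_H+\sqrt{|z_\perp|^2+2c}\ \frac{x_\perp}{|x_\perp|}.$$

Then $|z'-y_j|^2=|z-y_j|^2+2c\ge s_j$, so $z'\in\Omega_s^c$. Moreover, $|x-z'|^2\le|x-z|^2+2c=2u(x)$. This proves (5).

Since $\mathcal U$ is convex, (5) shows that $F$ is convex. It also gives

$$F(s)\ge J(v_s)\ge-\mathsf T=J(u_*)\ge F(r_1^2,\dots,r_m^2).$$

Thus the squared radii minimize $F$. At any minimizer $s$, the score $v_s$ is optimal and $2v_s(y_j)=s_j$, so $s_j=r_j^2$. Finally, nearest points of $\Omega^c$ are centers of this optimal score, and therefore equal $z(x)$. ∎

### B-III. Proof of Proposition 3

We first describe limits of stationary generators, without Assumption 2. Define probability measures

$$\alpha_\varepsilon=k_{G_\varepsilon}(x,z)\,P(dx)G_\varepsilon(dz),\qquad \beta_\varepsilon=k_{G_\varepsilon}(x,z)\,Q(dx)G_\varepsilon(dz).$$

Their first marginals are $P$ and $Q$. A subscript $2$ denotes the second marginal.

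**Lemma 3.** *Suppose $G_\varepsilon$ is $\eta_\varepsilon$-stationary and $\varepsilon,\eta_\varepsilon\to0$. Along a subsequence, the scores converge locally uniformly to some $u\in\mathcal U$, and $(G_\varepsilon,\alpha_\varepsilon,\beta_\varepsilon)$ converges weakly to compactly supported probability measures $(G,\alpha,\beta)$.*

*At every $(x,z)$ in the support of $\alpha$ or $\beta$, $z$ is a center of $u$ at $x$. For every bounded Borel vector field $h$,*

$$\alpha_2-\lambda\beta_2=(1-\lambda)G,\qquad \int h(z)\cdot(x-z)\,d(\alpha-\lambda\beta)=0.\tag{6}$$

*Proof.* Write $D=D_{G_\varepsilon}$, $u_\varepsilon=u_{G_\varepsilon}$, and $\mu_\varepsilon=\alpha_\varepsilon-\lambda\beta_\varepsilon$. The second marginal of $\mu_\varepsilon$ is $DG_\varepsilon$, with total mass $1-\lambda$. Stationarity therefore gives

$$\int|D-(1-\lambda)|\,dG_\varepsilon\le2\eta_\varepsilon.\tag{7}$$

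Evaluate stationarity at $z+\varepsilon h(z)$ and integrate against $G_\varepsilon$. This gives

$$\int e^{h(z)\cdot(x-z)-\varepsilon|h(z)|^2/2}\,d\mu_\varepsilon\le1-\lambda+\eta_\varepsilon.\tag{8}$$

For $M\ge1$ and $\varepsilon\le1$, take $h(z)=-z|z|^{-2}\mathbf 1_{\{|z|>M\}}$. On $\{|z|>M\}$ the exponent is $1+O(1/M)$, and elsewhere it is zero. Since $\mu_\varepsilon$ has total variation at most two, (8) gives

$$(e-1)\mu_\varepsilon(|z|>M)\le\eta_\varepsilon+O(1/M).$$

By (7), $(1-\lambda)G_\varepsilon(|z|>M)\le3\eta_\varepsilon+O(1/M)$. Fix $M$ so large that eventually $G_\varepsilon(|z|\le M)\ge1/2$. Then

$$u_\varepsilon(x)\le\tfrac12(|x|+M)^2+\varepsilon\log2.$$

The scores are consequently precompact. Also, $k_{G_\varepsilon}(x,z)\to0$ uniformly for $|x|\le\rho$ and $|z|>M+2\rho+1$. Thus $\alpha_\varepsilon$ and $\beta_\varepsilon$ give vanishing mass to these $z$, and by (7) so does $G_\varepsilon$. This proves the convergence assertions.

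The first identity in (6) follows from (7). For continuous compactly supported $h$, (8) gives

$$\int e^{t\,h(z)\cdot(x-z)}\,d(\alpha-\lambda\beta)\le1-\lambda\qquad(t\in\mathbb R),$$

with equality at $t=0$. Differentiation gives the second identity for such $h$. A finite vector measure is determined by these test functions, so the identity extends to bounded Borel $h$.

Finally, fix $x'$ and put

$$g_\varepsilon(x,z)=u_\varepsilon(x')-\tfrac12|x'-z|^2-u_\varepsilon(x)+\tfrac12|x-z|^2.$$

We have $\int e^{g_\varepsilon/\varepsilon}d\alpha_\varepsilon=1$, so $\alpha_\varepsilon(g_\varepsilon>t)\le e^{-t/\varepsilon}$ for $t>0$. The locally uniform limit of $g_\varepsilon$ is therefore nonpositive on ${\rm supp}\,\alpha$. Since $x'$ is arbitrary, $z$ is a center at $x$. The argument for $\beta$ is identical. ∎

**(i) At most $d$ labels.** By Proposition 2, it suffices to show that every limit in Lemma 3 is optimal. Define

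$$\kappa(z)=\max\Big\{0,\ \max_j\big(u(y_j)-\tfrac12|y_j-z|^2\big)\Big\}.$$

For fixed $z'$, stationarity says

$$\int k_{G_\varepsilon}(x,z')\,dP\le1-\lambda+\eta_\varepsilon+\lambda\sum_jq_jk_{G_\varepsilon}(y_j,z').$$

Apply $\varepsilon\log$ and pass to the limit. Uniform convergence of the scores gives

$$u(x)\le\tfrac12|x-z'|^2+\kappa(z')\qquad(x\in{\rm supp}\,P,\ z'\in\mathbb R^d).\tag{9}$$

Let $(x,z)\in{\rm supp}\,\alpha$ with $x\notin H$. Since $z$ is a center, $u(x)-|x-z|^2/2\ge\kappa(z)$. Hence (9) is an equality at $z'=z$, and $z$ minimizes its right-hand side.

That side is a maximum of $m+1$ smooth functions of $z'$. Their gradients at $z$ are $z-x,y_1-x,\dots,y_m-x$. At a minimum, a convex combination of the active gradients vanishes. Thus

$$x=a_0z+\sum_{j=1}^ma_jy_j,\qquad a_j\ge0,\qquad \sum_{j=0}^ma_j=1,$$

with positive weights only on active functions. Because $x\notin H$, we have $a_0>0$ and $z\notin H$. Therefore $\kappa(z)=0$, and

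$$u(x)=\tfrac12|x-z|^2,\qquad u(y_j)=\tfrac12|y_j-z|^2\quad\text{if }a_j>0.\tag{10}$$

For $z\notin H$, the vectors $y_j-z$ are linearly independent. Let $h_1(z),\dots,h_m(z)$ be the dual basis in their span. It is continuous off $H$, and $a_j=h_j(z)\cdot(x-z)$.

Apply (6) to $h_j\mathbf 1_E$, where $E$ is a Borel subset of a compact set disjoint from $H$. We obtain

$$\int_{\{z\in E\}}a_j\,d\alpha=\lambda\,\beta(\{y_j\}\times E).$$

Since $\lambda\beta_2\le\alpha_2$ and $\alpha_2(H)=0$, monotone convergence extends this identity to all Borel $E$. Taking $E=\mathbb R^d$, and separately summing over $j$, gives

$$\int a_j\,d\alpha=\lambda q_j,\qquad \int_{\{z\in E\}}a_0\,d\alpha=(1-\lambda)G(E).$$

Draw $(X,Z)\sim\alpha$. Set $(W,B)=(y_j,1)$ with probability $a_j$, and $(W,B)=(Z,0)$ with probability $a_0$. This is a plan with remainder $G$, and $\mathbb E[W\mid X,Z]=X$. By (10),

$$\begin{aligned}2J(u)+\mathbb E|W-X|^2&=\mathbb E\big[|X-Z|^2+|W-X|^2-B|W-Z|^2\big]\\&=\mathbb E\big[(1-B)|W-Z|^2\big]=0.\end{aligned}$$

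By Lemma 2, both $u$ and the plan are optimal. Hence $G=\nu$.

**(ii) Failure with $d+1$ labels.** Let $\bar x,\bar y$ be the means of $P,Q$. Put $z_0=(\bar x-\lambda\bar y)/(1-\lambda)$ and $G=\delta_{z_0}$. With $g(t)=e^t-1-t$, define

$$\Psi(h)=\int g(h\cdot(x-z_0))\,d(\lambda Q-P).$$

Direct calculation gives $D_G(z_0+\varepsilon h)=e^{-\varepsilon|h|^2/2}(1-\lambda-\Psi(h))$. Thus $\Psi\ge0$ implies stationarity for every $\varepsilon$.

Let $P$ be uniform on the vertices $x_0,\dots,x_d$ of a centered regular simplex with $|x_j|=1$. Let $Q$ be uniform on $y_j=Lx_j$, so $z_0=0$. Choose $L\in(1,1/\lambda)$ close enough to $1/\lambda$ that

$$\Lambda:=\lambda\Big(L+\frac{L^2-L}{d+1}\Big)>1.$$

The numbers $t_j=h\cdot x_j$ sum to zero. Let $A_+$ and $A_-$ be the sums of $g(t_j)$ over positive and negative $t_j$. At most $d$ of the numbers are positive, so

$$A_-\le\tfrac12\sum_{t_j<0}t_j^2\le\tfrac12\Big(\sum_{t_j>0}t_j\Big)^2\le\tfrac d2\sum_{t_j>0}t_j^2\le dA_+.$$

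Convexity gives $g(Lt)\ge Lg(t)$. For $t\ge0$, the power series gives $g(Lt)\ge L^2g(t)$. Consequently,

$$\Psi(h)\ge(\Lambda-1)\int g(h\cdot x)\,dP\ge0.\tag{11}$$

On the other hand, $v(x)=\frac12(|x|-r)^2$ belongs to $\mathcal U$ for $r>0$. For $r=(1-\lambda L)/(1-\lambda)$,

$$J(u_G)-J(v)=\frac{(1-\lambda L)^2}{2(1-\lambda)}>0.$$

This gap persists under small perturbations of the points, with $z_0$ recomputed. To check that stationarity also persists, note that $\max_jh\cdot y_j\ge\max_jh\cdot x_j+c|h|$ for some $c>0$ throughout a neighborhood. Hence $\Psi(h)\ge0$ outside a fixed ball.

Inside that ball, (11) bounds $\Psi(h)/|h|^2$ below by a positive constant for $h\ne0$. This ratio depends continuously on the points, uniformly in $h$, because $g(t)/t^2$ extends continuously to zero. It therefore remains positive under small perturbations.

**(iii) Outliers with a density.** Fix any optimal score and plan. The center is unique $Q$-almost everywhere, because convex functions are differentiable almost everywhere. It is also unique at zeros of $u_*$. Thus it is almost surely unique at $W$.

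By (3), every center at $X$ is a center at $W$. The center is therefore unique $P$-almost everywhere, and $z(X)=z(W)$. Since $z(W)=W$ on $\{B=0\}$,

$$z_\#P=\lambda z_\#Q+(1-\lambda)\nu.$$

This determines $\nu$. For global minimizers, every limit $u$ in Lemma 3 is optimal by Proposition 1(ii). Its center map satisfies $\alpha_2=z_\#P$ and $\beta_2=z_\#Q$. Now (6) gives $G=\nu$. ∎

### B-IV. Proof of Proposition 4

Where $a(x)>0$, the point $b$ belongs to ${\rm conv}\,{\rm supp}\,Q$, so $|b-x|\ge\Delta$. In particular, $a<1$ almost everywhere. By (4), $u_*>0$ exactly where $a>0$, and

$$u_*\ge\frac{\Delta^2}{2}\Big(\frac a{1-a}\Big)^2.$$

Since $\int a\,dP=\lambda$, Jensen's inequality proves the second bound.

Suppose that $P(u_*>0)<1$. The score then vanishes somewhere on ${\rm supp}\,P$, so Lemma 1(c) gives $\sqrt{2u_*}\le R$ on ${\rm supp}\,Q$. By (4), $\Delta/(1-a)\le R$ wherever $a>0$. Hence

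$$\lambda=\int a\,dP\le(1-\Delta/R)\,P(u_*>0),$$

which proves the first bound.

For sharpness, take $Q=\delta_0$ on the line. If $p=\lambda R/(R-\Delta)<1$, let $P=p\delta_\Delta+(1-p)\delta_R$. Equation (2) gives $r=R$, so the forgotten mass is exactly $p$. Taking $P=\delta_\Delta$ gives $r=\Delta/(1-\lambda)$ and equality in the second bound. ∎

### B-V. Proof of Proposition 5

**(i) A dense cluster.** Put $r=\max_{\mathcal C}\sqrt{2u_*}$. For almost every $x\notin\mathcal C$, we have $a(x)<1$. If $a(x)>0$, then $b\in\mathcal C$, and (4) gives

$$\sqrt{2u_*(x)}\le r-\Gamma.$$

Such points have positive mass because $\int a\,dP=\lambda>P(\mathcal C)$. Thus $r\ge\Gamma$, and the inequality also holds where $a(x)=0$. By Lemma 1(c), $\sqrt{2u_*}\ge r-\omega$ throughout $\mathcal C$.

**(ii) An extreme label.** Take $X\sim P$, $Y\sim Q$, and $B\sim{\rm Bernoulli}(\lambda)$ independently. Put $Z=(X-\lambda\mathbb EY)/(1-\lambda)$ and $W=BY+(1-B)Z$. This is a plan.

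The generator $\delta_{\mathbb EZ}$ has score $u^0=|\cdot-\mathbb EZ|^2/2$. For this score, the quantity in Lemma 2 is

$$\frac{1-\lambda}{2}\,\mathbb E|Z-\mathbb EZ|^2=\frac{\mathbb E|X-\mathbb EX|^2}{2(1-\lambda)}.$$

It depends on neither $t$ nor $\varepsilon$. Since $J(u_t)\le J(u^0)$, the same quantity bounds both integrated terms of Lemma 2 for $u_t$. Writing $w_x$ for its touching paraboloid, we obtain

$$\mathbb E(w_X-u_t)(Y)=O(1),\qquad \mathbb E|\hat X-Z|^2=O(1).$$

The second estimate gives $\hat X=-\lambda\pi t\,\xi/(1-\lambda)+O(1)$ in $L^2(P)$. Finally,

$$u_t(y)-u_t(x)=(y-x)\cdot\Big(\frac{x+y}{2}-\hat x\Big)-(w_x-u_t)(y).$$

The supports of $P$ and $Q_0$ are fixed and bounded, $w_x-u_t\ge0$, and $Q\ge(1-\pi)Q_0$. The two estimates therefore give the claimed expansion in $L^1(P\otimes Q_0)$. ∎
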